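\documentclass[10pt]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\av}[2]{\langle{#1}\rangle_{#2}}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Tr}{Tr}

\title{Limits on the advantage of a quantum memory in universal learning machines for binary state discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning machine has to tell which of two unknown, equally probable states $\rho_1,\rho_2$ of a $d$-level system it has been handed, using $n$ copies of each state as a training set. It can store the training set in a quantum memory until the test system arrives, or it can measure the training set collectively in advance and store only the outcome. We bound the advantage of the first option for every prior on the two states and every $n$. Any machine with quantum memory is reproduced, up to $100\,d/N$ in error probability, by a machine with classical memory whose training set is $N$ times larger. The same holds for every two-outcome programmable measurement on a $d$-level system, whatever the finite dimension of its program. We also prove the dimension-free bound $\frac12\sqrt{\kappa/N}$, where $\sqrt\kappa$ is the trace of the square root of the prior average of $(\rho_1-\rho_2)^2$. For unitarily invariant priors $\kappa$ is fixed by $d$ and by the mean purities and overlap. It is at most $4$, in any dimension, if the unlabelled state $(\rho_1+\rho_2)/2$ is known. In the worst case over priors both bounds are optimal up to constant factors: the first for $N\ge d\ge3$ and $n=1$, the second for every $n$ and $N\ge\kappa$. The results concern numbers of copies, not running time.
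\end{abstract}

\section{Introduction}

In classical supervised learning, training and prediction can be separated at no cost. The examples are read once, a classifier is written down, and the classifier is applied to as many new inputs as one wishes. When the examples are quantum systems, reading them is irreversible, and the best way to use them may involve the very system that has to be classified. There are therefore two kinds of quantum learning machines. A machine with \emph{quantum memory} measures the training set together with the test system. A machine with \emph{classical memory} measures the training set first, and uses the outcome to choose a measurement for the test system. The first kind reaches the smallest error. The second produces a classifier that can be stored, copied and reused.

Both kinds have been studied for the discrimination of two unknown states since the work of Sasaki and Carlini~\cite{SC}. Optimal machines with quantum memory were found for pure states in~\cite{BH,HHH} and for mixed qubits in~\cite{Sprog}. Fanizza, Mari and Giovannetti~\cite{FMG} extended these solutions to several forms of prior information on the purities and on the overlap of the states. Machines with classical memory were optimized asymptotically for qubits in~\cite{GK}. Sent\'is \emph{et al.}~\cite{Smem} discovered that for uniformly distributed pure qubits a quantum memory gives no advantage at all. Advantages do appear for optical coherent states~\cite{SGA} and in the learning of rotations~\cite{MC}. More recently Li, Theil, Harrow and Chuang~\cite{LTHC} exhibited inference tasks in which coherent processing saves a factor of order $d$ in the number of copies, $d$ being the dimension, and asked how large the saving can be in more general settings.

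Each of these comparisons treats a particular family of states. General results are scarcer. Tomography removes the need for a quantum memory, but it takes order $d^2$ copies~\cite{Haah,OW}, however few the best quantum machine uses. Arguments of de Finetti type~\cite{MSW,LTHC} show that machines serving very many test systems or outputs become effectively classical, which does not limit a machine built for a single test system. In one-way communication, a quantum message can be measured before the query arrives, at the price of doubling the error, if the query is classical and independent of the message~\cite{KT,BJL}. In a learning problem the test system is quantum, and it is correlated with the training set.

In this article we bound the advantage of a quantum memory for two classes, an arbitrary prior and any finite dimension. To match a quantum machine within an additive error $\epsilon$, a machine with classical memory needs a training set that is larger by a factor of at most
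\begin{equation}\label{overhead}
\Big\lceil\min\Big\{\frac{100\,d}{\epsilon},\ \frac{\kappa}{4\epsilon^2}\Big\}\Big\rceil ,
\end{equation}
where $\kappa$ is the explicit function of the prior given in Eq.~(\ref{kappa}). In the worst case over priors, neither term can be improved by more than a constant factor (the first for $d\ge3$). Thus at fixed accuracy a saving of order $d$ is the largest possible for binary classification. It requires nearly pure states and an unknown unlabelled ensemble. If the purities are $O(1/d)$, or if $(\rho_1+\rho_2)/2$ is known, the saving is $O(1/\epsilon^2)$ in every dimension. As in~\cite{GK,Smem}, our machines with classical memory may measure the training set collectively. This differs from the use of ``without quantum memory'' for single-copy measurements in~\cite{CCHL}.

The proofs start from a known fact of Bayesian estimation: the pretty good measurement estimates any number of parameters with at most twice the mean square error of separate optimal measurements~\cite{ABR}, see also~\cite{BK,MLMW}. Applied to the entries of the classifier, in a suitable metric, it gives the second term of~(\ref{overhead}). The first term needs more, because the classifier can only be estimated to accuracy $\sqrt{d/N}$ from $N$ training sets, and we want to reproduce it to accuracy $d/N$. We construct an estimator that is exactly unbiased and, on average, within $O(d/N)$ of a legitimate measurement. Two-stage estimation~\cite{GM}, collective continuous measurements~\cite{GJK,Sho} and unbiased collective estimators~\cite{PSW} have all been used in state tomography. The new step is a self-consistent choice of the monitored observables, which cancels their back-action and makes the noise small in the directions where the classifier is close to violating positivity.

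Section~\ref{SEC:model} introduces the model and states the results, which are derived in Sec.~\ref{SEC:der}. Specifically, Sec.~\ref{SEC:kappa} proves the dimension-free bound, Sec.~\ref{SEC:dim} proves the bound $100\,d/N$, and Sec.~\ref{SEC:opt} shows that both are optimal. Section~\ref{SEC:app} applies them to specific forms of prior information, including the scenarios of~\cite{FMG}. Conclusions are drawn in Sec.~\ref{SEC:con}, and the auxiliary computations are collected in the Appendix.

\section{The model}\label{SEC:model}

All Hilbert spaces are finite dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. An \emph{effect} is an operator $E$ with $0\le E\le\one$. Tensor factors of the identity are often omitted.

Two template states $\rho_1,\rho_2$ on $\mathbb C^d$, $d\geq 2$, are drawn from a prior $\mu$. The test system $X$ is prepared in one of them, each with probability $1/2$. The training register $R$ is prepared in the state
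\begin{equation}\label{training}
\pi=\rho_1^{\otimes n}\otimes\rho_2^{\otimes n}.
\end{equation}
A machine with quantum memory is an effect $M$ on $RX$, associated with the answer ``1''. For an operator $B$ on $RX$ let $\av{B}{\pi}=\Tr_R[(\pi\otimes\one)B]$. Once loaded with $\pi$, the machine acts on $X$ as the effect
\begin{equation}\label{Epi}
E_\pi=\av{M}{\pi},
\end{equation}
and for given templates it errs with probability
\begin{equation}\label{perr}
\tfrac12-\tfrac12\Tr[E_\pi\Delta],\qquad \Delta=\rho_1-\rho_2 .
\end{equation}
We call $P_{\rm q}^{(n)}$ the minimum over $M$ of the $\mu$-average of~(\ref{perr}). This is the quantity computed in~\cite{FMG} for three choices of $\mu$.

A machine with classical memory is a POVM on $R$ whose outcome is the description of an effect $\hat E$ on $X$. The test system is later measured with $\{\hat E,\one-\hat E\}$. The error probability is~(\ref{perr}) with $E_\pi$ replaced by $\EE\hat E$, the average over the outcome. We call $P_{\rm cl}^{(n)}$ the infimum of its $\mu$-average. Clearly $P_{\rm cl}^{(n)}\ge P_{\rm q}^{(n)}$.

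The upper bounds do not use the form~(\ref{training}) of $\pi$. We state them for an arbitrary effect $M$ on $RX$ and an arbitrary state $\pi$ of $R$, that is, for an arbitrary two-outcome programmable measurement.

\begin{theorem}\label{thm:dim}
Let $M$ be an effect on $RX$, with $\dim X=d$, and let $N\ge1$. There is a POVM on $N$ copies of $R$, whose outcomes are effects $\hat E$ on $X$, such that on input $\pi^{\otimes N}$
\begin{equation}\label{dimbound}
\|\EE\hat E-E_\pi\|\le\frac{100\,d}{N}
\end{equation}
for every state $\pi$. In particular, for every prior and every $n$,
\begin{equation}\label{dimbound2}
P_{\rm cl}^{(Nn)}\le P_{\rm q}^{(n)}+\frac{100\,d}{N}.
\end{equation}
\end{theorem}

The dimension of $R$ does not appear in~(\ref{dimbound}). The bound holds for all test states at once, so it also covers classes with unequal probabilities.

The second result replaces the dimension with the parameter
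\begin{equation}\label{kappa}
\kappa(\mu)=\bigg(\Tr\sqrt{\int d\mu\,(\rho_1-\rho_2)^2}\bigg)^{2}.
\end{equation}
Here and below, inverses of states are taken on their supports.

\begin{theorem}\label{thm:kappa}
Let $M$ be an effect on $RX$, let $\tau$ be a state of $X$, and let $N\ge1$. There is a POVM on $N$ copies of $R$, whose outcomes are effects $\hat E$ on $X$, such that on input $\pi^{\otimes N}$
\begin{equation}\label{taubound}
\EE\big|\Tr[(\hat E-E_\pi)\Delta]\big|\le\sqrt{\frac{\Tr[\tau^{-1}\Delta^2]}{N}}
\end{equation}
for every state $\pi$ and every Hermitian $\Delta$ supported in the support of $\tau$. In particular, for every prior and every $n$,
\begin{equation}\label{kappabound}
P_{\rm cl}^{(Nn)}\le P_{\rm q}^{(n)}+\frac12\sqrt{\frac{\kappa(\mu)}{N}}.
\end{equation}
\end{theorem}

Equations~(\ref{dimbound2}) and~(\ref{kappabound}) give~(\ref{overhead}). Their different powers of $N$ are both correct.

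\begin{theorem}\label{thm:opt}
a) For all $d\ge3$ and $N\ge1$ there is a prior in dimension $d$ with
\begin{equation}
P_{\rm cl}^{(N)}-P_{\rm q}^{(1)}\ge\frac{d-2}{4(N+d-1)}.
\end{equation}
b) For all $n,N\ge1$ and $0<\kappa_0\le N$ there is a unitarily invariant prior, in some finite dimension, with $\kappa(\mu)\le\kappa_0$ and
\begin{equation}
P_{\rm cl}^{(Nn)}-P_{\rm q}^{(n)}\ge2^{-11}\sqrt{\frac{\kappa_0}{N}}.
\end{equation}
\end{theorem}

We have not tried to optimize the numerical constants.

\section{Derivation}\label{SEC:der}

Three ingredients are common to the two upper bounds. First, given $N$ copies $R_1,\dots,R_N$ of $R$, let $M^{(j)}$ be $M$ acting on $R_jX$, and define the effect
\begin{equation}\label{Mbar}
\bar M=\frac1N\sum_{j=1}^N M^{(j)} .
\end{equation}
Each $M^{(j)}-E_\pi$ vanishes when averaged over $R_j$. Hence $\av{\bar M}{\pi^{\otimes N}}=E_\pi$, and the cross terms drop out of the second moment. Since $M^2\le M$,
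\begin{equation}\label{variance}
\av{(\bar M-E_\pi)^2}{\pi^{\otimes N}}=\frac{\av{M^2}{\pi}-E_\pi^2}{N}\le\frac{E_\pi-E_\pi^2}{N}.
\end{equation}

Second, fix Hermitian operators $e_1,\dots,e_{d^2}$ on $X$ with $\Tr[e_ae_b]=\delta_{ab}$. A Hermitian operator on a system containing $X$ can be written as $B=\sum_aB_a\otimes e_a$ with Hermitian components $B_a$, and
\begin{equation}\label{components}
\sum_aB_a^2=\Tr_XB^2 .
\end{equation}
Equations~(\ref{variance}) and~(\ref{components}) show that the $d^2$ components of $\bar M$ have total variance only $O(d/N)$.

These components do not commute. The third ingredient says that, in mean square error, this costs a factor of at most two.

\begin{lemma}\label{lem:pgm}
Let the state $\omega_\theta$ and the vector $x(\theta)\in\mathbb R^k$ depend continuously on a point $\theta$ of a compact metric space $\Theta$. Suppose that there are Hermitian operators $B_1,\dots,B_k$ with
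\begin{equation}\label{pgmhyp}
\sum_a\Tr\big[\omega_\theta(B_a-x_a(\theta))^2\big]\le v\quad\text{for all }\theta .
\end{equation}
Then there is a POVM with outcomes $\theta'\in\Theta$ such that, on every input $\omega_\theta$, one has $\EE|x(\theta')-x(\theta)|^2\le2v$.
\end{lemma}

This is the minimax form of the Bayesian inequality of Albarelli, Branford and Rubio~\cite{ABR}. A proof is included in Appendix~\ref{APP:pgm}. We always take $\Theta$ to be the set of all states $\pi$ of $R$, and $\omega_\pi$ to be a tensor power of $\pi$.

\subsection{The dimension-free bound}\label{SEC:kappa}

Work in an eigenbasis of $\tau$, with eigenvalues $\tau_i$, and set
\begin{equation}
w_{ij}=\frac{2\tau_i\tau_j}{\tau_i+\tau_j}\le2\tau_i ,
\end{equation}
with $w_{ij}=0$ if $\tau_i\tau_j=0$. Let $\mathcal W$ multiply the $(i,j)$ entry of an operator on $X$ by $\sqrt{w_{ij}}$. It preserves Hermiticity. We apply Lemma~\ref{lem:pgm} with $\omega_\pi=\pi^{\otimes N}$, taking for $B_a$ the components of $\mathcal W(\bar M)$ and for $x_a(\pi)$ those of $\mathcal W(E_\pi)$.

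Let $V=\bar M-E_\pi$, with blocks $V_{ij}=\bra iV\ket j$. By~(\ref{components}),
\begin{equation}
\sum_a(B_a-x_a)^2=\sum_{i,j}w_{ij}V_{ij}V_{ij}^\dagger\le2\sum_i\tau_i\bra iV^2\ket i .
\end{equation}
By~(\ref{variance}) and $E_\pi-E_\pi^2\le1/4$, the hypothesis~(\ref{pgmhyp}) holds with $v=1/(2N)$. On outcome $\pi'$ the machine stores the effect $\hat E=E_{\pi'}$, and we obtain
\begin{equation}\label{wmse}
\EE\sum_{i,j}w_{ij}\,|(\hat E-E_\pi)_{ij}|^2\le\frac1N .
\end{equation}
For $\Delta$ supported in the support of $\tau$, summing over that support,
\begin{equation}\label{dual}
\sum_{i,j}\frac{|\Delta_{ij}|^2}{w_{ij}}=\sum_{i,j}\frac{|\Delta_{ij}|^2}{2}\Big(\frac1{\tau_i}+\frac1{\tau_j}\Big)=\Tr[\tau^{-1}\Delta^2].
\end{equation}
Equations~(\ref{wmse}), (\ref{dual}) and the Cauchy--Schwarz inequality prove~(\ref{taubound}).

Now let $\mu$ be a prior and put $\Sigma=\int d\mu\,\Delta^2$. If $\Sigma=0$ all machines have error $1/2$. Otherwise choose $\tau=\sqrt\Sigma/\Tr\sqrt\Sigma$. Almost every $\Delta$ is supported in the support of $\tau$, and
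\begin{equation}
\int d\mu\,\Tr[\tau^{-1}\Delta^2]=(\Tr\sqrt\Sigma)^2=\kappa(\mu).
\end{equation}
Take for $M$ an optimal machine with quantum memory, and note that $\pi^{\otimes N}$ is a training set of size $Nn$. Equations~(\ref{perr}), (\ref{taubound}) and Jensen's inequality give~(\ref{kappabound}). This proves Theorem~\ref{thm:kappa}.

\subsection{The bound in dimension $d$}\label{SEC:dim}

With $\tau=\one/d$ the previous argument gives an error of order $\sqrt{d/N}$. To reach $d/N$, the estimation error has to average out to first order. An unbiased estimator alone is not enough. If $E_\pi$ has eigenvalues near $0$ or $1$, noise of size $\sqrt{d/N}$ can take the estimate that far from the set of effects, and bringing it back restores the bias. We therefore locate these eigenvalues first, and then adapt the noise to them.

Two effects are at distance at most $1$, so~(\ref{dimbound}) is trivial for $N\le100\,d$. Assume $N>100\,d$ and put
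\begin{equation}
m=\lfloor N/2\rfloor,\qquad s=\frac{4d}{m}.
\end{equation}
The machine has two stages, each using $m$ copies of $\pi$. We abbreviate $E=E_\pi$.

\subsubsection{Rough estimate}
Form $\bar M$ from the first $m$ copies. Let $\ket i$ be an eigenvector of $E$ with eigenvalue $\lambda_i$, and let $y$ be the outcome of measuring $\bar M$ on $\pi^{\otimes m}\otimes\ket i\bra i$. By~(\ref{variance}), $y\in[0,1]$ has mean $\lambda_i$ and variance at most $\lambda_i(1-\lambda_i)/m$. Therefore
\begin{align}
\bra i\av{(\sqrt{\bar M}-\sqrt E)^2}{\pi^{\otimes m}}\ket i&=\EE(\sqrt y-\sqrt{\lambda_i})^2\nonumber\\
&\le(1-\lambda_i)/m .
\end{align}
We used $(\sqrt y-\sqrt\lambda)^2\le(y-\lambda)^2/\lambda$ for $\lambda>0$, while $y=0$ almost surely if $\lambda_i=0$. For $\one-\bar M$ and $\one-E$ the same argument gives $\lambda_i/m$.

Summing over $i$ and using~(\ref{components}), we see that Lemma~\ref{lem:pgm} applies with $v=d/m$. Here the $B_a$ are the components of $\sqrt{\bar M}$ and $\sqrt{\one-\bar M}$, and the $x_a$ those of $\sqrt E$ and $\sqrt{\one-E}$. The first stage thus returns an effect $F=E_{\pi'}$ for which
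\begin{gather}
\eta_1=\sqrt F-\sqrt E,\qquad\eta_2=\sqrt{\one-F}-\sqrt{\one-E},\nonumber\\
h^2\equiv\|\eta_1\|_2^2+\|\eta_2\|_2^2,\qquad\EE h^2\le\frac{2d}{m}.\label{rough}
\end{gather}
Until the end of this subsection we condition on $F$, unless stated otherwise.

\subsubsection{Choice of the observables}
Define on $X$
\begin{equation}
A=\sqrt{F(\one-F)+s},\qquad\cA(B)=AB+BA .
\end{equation}
The map $\cA$ will shape the noise. Its inverse is $\cA^{-1}(B)=\int_0^\infty e^{-tA}Be^{-tA}dt$. Since $A\ge\sqrt s$ and $\|M-F\|\le1$, the following Hermitian operator on $RX$ is bounded:
\begin{equation}\label{defZ}
Z=\cA^{-1}(M-F),\qquad\|Z\|\le\frac1{2\sqrt s}=\frac14\sqrt{\frac md}.
\end{equation}
We have $E=F+\cA(\av Z\pi)$, so it suffices to estimate the components of $Z$. Monitoring them directly would disturb their mean values. We monitor instead the components of an operator $L$ that anticipates its own disturbance.

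For a Hermitian $L=\sum_aL_a\otimes e_a$ on $RX$ define
\begin{equation}\label{defL}
\Gamma=\frac1m\sum_aL_a^2,\qquad\cL(B)=-\frac1{2m}\sum_a[L_a,[L_a,B]] .
\end{equation}
Both act on $R$ only. If $\|L\|\le s^{-1/2}$, then~(\ref{components}) gives $\|\Gamma\|\le d/(ms)=1/4$. In that case $\cL$ has norm at most $1/2$ as a map on the operators of $RX$, being the difference between a completely positive map sending $\one$ to $\Gamma$ and the map $B\mapsto(\Gamma B+B\Gamma)/2$. Let
\begin{equation}
g(x)=\frac{x}{e^x-1}=\sum_{k\ge0}g_kx^k .
\end{equation}
Here $g_0=1$, $g_1=-1/2$, the other odd coefficients vanish, and $|g_k|=2\zeta(k)/(2\pi)^k$ for even $k\geq2$. Hence $|g_k|\le2^{-k}$. The map $g(\cL)$ is therefore well defined, it has norm at most $4/3$, and
\begin{equation}\label{inverse}
\Big(\int_0^1e^{t\cL}dt\Big)\,g(\cL)={\rm id}.
\end{equation}
By~(\ref{defZ}), the continuous map $L\mapsto g(\cL)(Z)$ sends the ball of Hermitian operators with $\|L\|\le s^{-1/2}$ into itself. Brouwer's theorem provides a solution of
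\begin{equation}\label{fixed}
L=g(\cL)(Z),\qquad\|L\|\le s^{-1/2}.
\end{equation}
We fix such an $L$. It depends on $M$, $F$ and $m$, but not on $\pi$. The pairs $(F,L)$ satisfying~(\ref{fixed}) form a compact set, so $L$ can be chosen as a Borel function of $F$.

The map $g(\cL)$ reverses a dephasing and need not be positive. Its failure to be positive is controlled by $\Gamma$, as shown in Appendix~\ref{APP:g}.

\begin{lemma}\label{lem:g}
Suppose that $\|\Gamma\|\le1/4$. There is a Hermitian $D$ on $R$, with $\|D\|\le1/12$ and $D^2\le\Gamma/36$, such that for every Hermitian $B$ on $RX$
\begin{equation}\label{structure}
g(\cL)(B)=B+DB+BD+\Gamma^{1/2}T\,\Gamma^{1/2}
\end{equation}
for some Hermitian $T$ with $\|T\|\le\|B\|$. If $B$ is an effect, then
\begin{equation}\label{almostpos}
g(\cL)(B)\ge\tfrac12B-2\Gamma .
\end{equation}
\end{lemma}

\subsubsection{Size of the disturbance}
Although $\|\Gamma\|$ can be of order one, its mean value $\gamma=\Tr[\pi\Gamma]$ is small. We claim that
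\begin{equation}\label{gamma}
\gamma\le s+h^2 .
\end{equation}
For $B$ on $RX$ write $|B|_\pi=\|B(\pi^{1/2}\otimes\one)\|_2$. Then $|L|_\pi^2=m\gamma$ and $|\Gamma^{1/2}|_\pi^2=d\gamma$. Inserting~(\ref{structure}) with $B=Z$ into~(\ref{fixed}), and using~(\ref{defZ}), we find
\begin{align}
\sqrt{m\gamma}&\le\tfrac{13}{12}|Z|_\pi+\big(\tfrac16+\tfrac12\big)\|Z\|\sqrt{d\gamma}\nonumber\\
&\le\tfrac{13}{12}|Z|_\pi+\tfrac16\sqrt{m\gamma}.
\end{align}
Thus $\sqrt{m\gamma}\le\frac{13}{10}|Z|_\pi$, and so $m\gamma\le2|Z|_\pi^2$.

To bound $|Z|_\pi$, let now $\ket i$ be an eigenbasis of $F$, with eigenvalues $f_i$. Put $a_i^2=f_i(1-f_i)+s$ and $p_i=\bra iE\ket i$. The blocks of $Z$ are $(M-F)_{ij}/(a_i+a_j)$, so
\begin{align}
|Z|_\pi^2&\le\sum_i\frac{\bra i\av{(M-F)^2}{\pi}\ket i}{a_i^2}\nonumber\\
&\le\sum_i\frac{p_i(1-f_i)^2+(1-p_i)f_i^2}{a_i^2},\label{Zpi}
\end{align}
where the second line uses $M^2\le M$. From $\sqrt E=\sqrt F-\eta_1$ and its analogue for $\one-E$ we get
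\begin{align}
p_i&\le2f_i+2\bra i\eta_1^2\ket i,\nonumber\\
1-p_i&\le2(1-f_i)+2\bra i\eta_2^2\ket i .
\end{align}
Each numerator in~(\ref{Zpi}) is therefore at most $2f_i(1-f_i)+2\bra i(\eta_1^2+\eta_2^2)\ket i$, and $|Z|_\pi^2\le2d+2h^2/s$. It follows that $\gamma\le4d/m+h^2/d$, which implies~(\ref{gamma}).

\subsubsection{The weak measurement}
We use the standard description of diffusive continuous measurements~\cite{BG}. Given Hermitian operators $C_a$, there is a measurement, determined by them, whose outcome is a family of real paths $Y_a(t)$, $0\le t\le1$. Let $\omega$ be any initial state, possibly including a reference system on which the measurement does not act, and let $\omega_t$ be the state conditioned on the record up to time $t$. Then
\begin{equation}\label{record}
Y_a(t)=2\int_0^t\Tr[C_a\omega_u]\,du+W_a(t),
\end{equation}
where the $W_a$ are independent standard Wiener processes. Moreover, for every operator $B$,
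\begin{gather}
\EE\Tr[\omega_tB]=\Tr[\omega\,e^{t\mathcal D}(B)],\nonumber\\
\mathcal D(B)=-\tfrac12\sum_a[C_a,[C_a,B]].\label{master}
\end{gather}

The second stage performs this measurement on $m$ fresh copies of $\pi$, with $C_a=m^{-1/2}\sum_{j=1}^mL_a^{(j)}$. It then computes
\begin{equation}
\tilde E=F+\frac1{2\sqrt m}\,\cA\Big(\sum_aY_a(1)\,e_a\Big).
\end{equation}
The stored effect $\hat E$ is obtained by moving each eigenvalue of $\tilde E$ to the nearest point of $[0,1]$.

For the analysis, purify each copy of $\pi$ to a rank-one projector $\psi$ on $RR'$. Let $\phi$ be the marginal of $\omega_t$ on the $j$-th copy of $RR'$, averaged over $j$ and over $t\in[0,1]$. It is a random state of $RR'$. Equation~(\ref{record}) becomes
\begin{equation}
\frac{Y_a(1)}{2\sqrt m}=\Tr[\phi L_a]+\frac{W_a(1)}{2\sqrt m}.
\end{equation}
The maps $\cA$ and $\cL$ act on different systems, and $\cL(\one\otimes F)=0$. So~(\ref{fixed}) gives $F+\cA(L)=g(\cL)(M)$. With $G=\sum_aW_a(1)e_a$ we conclude that
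\begin{equation}\label{split}
\tilde E=\av{g(\cL)(M)}{\phi}+\frac{AG+GA}{2\sqrt m}.
\end{equation}

On an operator that acts on a single copy, $\mathcal D$ coincides with $\cL$. By~(\ref{master}), every $B$ on $RR'$ satisfies
\begin{equation}\label{meanphi}
\EE\Tr[\phi B]=\int_0^1\Tr[\psi\,e^{t\cL}(B)]\,dt .
\end{equation}
Together with~(\ref{inverse}) and $\EE G=0$, this shows that the estimator is exactly unbiased:
\begin{equation}\label{unbiased}
\EE\tilde E=E .
\end{equation}

Equation~(\ref{meanphi}) also shows that the infidelity $z=1-\Tr[\phi\psi]$ is small. For the Hilbert--Schmidt product, $\cL$ is self-adjoint and negative semidefinite, and $\psi$ is a unit vector. Hence $1-e^{-x}\le x$ yields
\begin{equation}
1-\Tr[\psi\,e^{t\cL}(\psi)]\le-t\Tr[\psi\,\cL(\psi)]\le t\gamma ,
\end{equation}
and therefore
\begin{equation}\label{gentle}
\EE z\le\gamma/2 .
\end{equation}

\subsubsection{Distance from the set of effects}
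Let $Q=\one-\psi$. Every $B\ge0$ satisfies
\begin{equation}
B\le2\psi B\psi+2QBQ,\qquad\psi B\psi\le2B+2QBQ .
\end{equation}
Apply the first inequality to $\Gamma$. Apply the second to $M$, for which $\psi M\psi=\psi\otimes E$ and $QMQ\le Q$. Averaging in the state $\phi$ gives
\begin{equation}
\Tr[\phi\Gamma]\le2\gamma+\tfrac12z,\qquad\av M\phi\ge\tfrac12E-\tfrac32z .
\end{equation}
By~(\ref{almostpos}), the first term of~(\ref{split}) obeys
\begin{equation}\label{signal}
\av{g(\cL)(M)}\phi\ge\tfrac14E-\tfrac74z-4\gamma .
\end{equation}
For the second term, the positivity of $(A/\sqrt8+\sqrt{2/m}\,G)^2$ gives
\begin{equation}\label{noise}
\frac{AG+GA}{2\sqrt m}\ge-\frac{A^2}8-\frac{2\|G\|^2}{m}.
\end{equation}
Finally $F=(\sqrt E+\eta_1)^2\le2E+2h^2$, so that
\begin{equation}\label{Abound}
A^2\le F+s\le2E+2h^2+s .
\end{equation}
When we add~(\ref{signal}) and~(\ref{noise}) and use~(\ref{Abound}), the terms in $E$ cancel. This is the purpose of the weight $A$. We are left with $\tilde E\ge-\xi$, where
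\begin{equation}
\xi=\frac74z+4\gamma+\frac{h^2}4+\frac s8+\frac{2\|G\|^2}{m}.
\end{equation}
Since $g(\cL)(\one)=\one$, the operator $\one-\tilde E$ has the form~(\ref{split}) with $M$ and $G$ replaced by $\one-M$ and $-G$. Also $A^2\le\one-F+s$. The same argument, with $\eta_2$ in place of $\eta_1$, gives $\one-\tilde E\ge-\xi$. Hence
\begin{equation}\label{clip}
\|\hat E-\tilde E\|\le\xi .
\end{equation}

We now average over both stages. Equations~(\ref{rough}), (\ref{gamma}) and~(\ref{gentle}) give $\EE\gamma\le6d/m$ and $\EE z\le3d/m$. Appendix~\ref{APP:G} shows that $\EE\|G\|^2\le9d$. By~(\ref{unbiased}) and~(\ref{clip}),
\begin{align}
\|\EE\hat E-E\|\le\EE\xi&\le\Big(\frac{21}4+24+\frac12+\frac12+18\Big)\frac dm\nonumber\\
&\le\frac{49\,d}m .
\end{align}
As $N>200$, we have $m\ge0.49N$, and~(\ref{dimbound}) follows. Equation~(\ref{dimbound2}) follows from~(\ref{perr}) and $\|\Delta\|_1\le2$. This proves Theorem~\ref{thm:dim}.

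\subsection{Optimality of the bounds}\label{SEC:opt}

Let $\sigma$ be the marginal on $\mathbb C^k$ of a Haar random pure state of $\mathbb C^k\otimes\mathbb C^r$. Whatever measurement is made on $\ell$ copies of $\sigma$, the posterior mean of $\sigma$ has the form
\begin{equation}\label{posterior}
\bar\sigma=\frac{r\one_k+\ell\,\chi}{kr+\ell},
\end{equation}
where $\chi$ is a state depending on the outcome. Moreover $\sigma$ has mean purity $(k+r)/(kr+1)$. Both facts are standard properties of the symmetric subspace~\cite{Harrow}, recalled in Appendix~\ref{APP:post}.

\subsubsection{Dependence on the dimension}
Let $k=d-1$ and $r=1$, and write $\mathbb C^d=\mathbb C^k\oplus\mathbb C\ket0$. Take
\begin{equation}
\rho_1=\sigma,\quad\rho_2=\frac pk\one_k+(1-p)\ket0\bra0,\quad p=\frac k{k+N}.
\end{equation}
The state $\rho_2$ is fixed, so only the $N$ copies of $\sigma$ carry information. By~(\ref{posterior}), $\bar\sigma\ge(p/k)\one_k$ for every outcome. The posterior mean $\bar\Delta$ of $\Delta$ is thus a positive operator of trace $1-p$ minus $(1-p)\ket0\bra0$. Every effect has $\Tr[\hat E\bar\Delta]\le1-p$, and so $P_{\rm cl}^{(N)}\ge p/2$.

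With a quantum memory and $n=1$, let $M$ project the copy of $\rho_1$ and the test system onto the symmetric subspace of $\mathbb C^k\otimes\mathbb C^k$. Then $E_\pi=(\one_k+\sigma)/2$. This effect accepts $\rho_1$ with certainty and $\rho_2$ with probability $p(k+1)/(2k)$. Hence
\begin{equation}
P_{\rm cl}^{(N)}-P_{\rm q}^{(1)}\ge\frac p2-\frac{p(k+1)}{4k}=\frac{k-1}{4(k+N)},
\end{equation}
which is Theorem~\ref{thm:opt}a).

\subsubsection{Dependence on $\kappa$}
Put
\begin{gather}
r=\max\{1,\lfloor\sqrt n/16\rfloor\},\qquad d=k=2^{14}Nr,\nonumber\\
p=2^{-7}\sqrt{\kappa_0/N},
\end{gather}
so that $n\le2^{10}r^2$. Take $\rho_1=\sigma$ and $\rho_2=(1-p)\sigma+p\one/k$. Then $\Delta=p(\sigma-\one/k)$. The prior is unitarily invariant, so $\int d\mu\,\Delta^2$ is a multiple of the identity, and
\begin{equation}
\kappa(\mu)=k\int d\mu\Tr\Delta^2=p^2\,\frac{k^2-1}{kr+1}\le\frac{p^2k}r=\kappa_0 .
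\end{equation}

A copy of $\rho_2$ can be made from a copy of $\sigma$. A training set of size $Nn$ can therefore be made from $\ell=2Nn$ copies of $\sigma$. By~(\ref{posterior}), every machine with classical memory has
\begin{equation}\label{clside}
\Tr[\hat E\bar\Delta]=\frac{p\,\ell}{kr+\ell}\Tr[\hat E(\chi-\one/k)]\le\frac{p\,\ell}{kr}\le\frac p8 .
\end{equation}

We now exhibit a machine with quantum memory for which $\Tr[E_\pi\Delta]\ge p/4$. If $n<256$, then $r=1$. A single swap test gives $E_\pi=(\one+\sigma)/2$ and $\Tr[E_\pi\Delta]=p(1-1/k)/2\ge p/4$.

If $n\ge256$, then $n\ge256r^2$. Let $H$ be the average of the $n$ operators that swap $X$ with a copy of $\sigma$. As in~\cite{LMR}, each swap averages to $\sigma$ on $X$. The machine measures $H$ and answers ``1'' if the result is at least $1/(4r)$. Suppose that $X$ is in an eigenvector of $\sigma$ with eigenvalue $\lambda$. By the computation in~(\ref{variance}), the result has mean $\lambda$ and variance at most $1/n$. By Chebyshev's inequality, it differs from $\lambda$ by $1/(4r)$ or more with probability at most $16r^2/n\le1/16$. Since $\sigma$ has rank at most $r$, its eigenvalues $\lambda\ge1/(2r)$ have total weight at least $1/2$. Therefore
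\begin{equation}
\Tr[E_\pi\sigma]\ge\frac{15}{32},\qquad\frac{\Tr E_\pi}k\le\frac rk+\frac1{16},
\end{equation}
and again $\Tr[E_\pi\Delta]\ge p/4$.

With~(\ref{perr}) and~(\ref{clside}) we obtain $P_{\rm cl}^{(Nn)}-P_{\rm q}^{(n)}\ge p/16$. This completes the proof of Theorem~\ref{thm:opt}.

\section{Application to specific forms of prior information}\label{SEC:app}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{purity}
\kappa(\mu)\le d\int d\mu\,\big(\Tr\rho_1^2+\Tr\rho_2^2-2\Tr[\rho_1\rho_2]\big),
\end{equation}
with equality for unitarily invariant priors. Purities and overlap, the prior information considered in~\cite{FMG}, are thus the data that limit the use of a quantum memory. In the $d$-dimensional versions of the three scenarios of that work we find the following.

\begin{itemize}
\item[i)] For fixed spectra and independent Haar random orientations, $\kappa=d(\Tr\rho_1^2+\Tr\rho_2^2)-2$. For qubits this is the sum of the squared lengths of the two Bloch vectors.
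\item[ii)] For independent templates with the Hilbert--Schmidt distribution, which generalizes the hard sphere prior, $\kappa=2(d^2-1)/(d^2+1)$. Hence $P_{\rm cl}^{(Nn)}\le P_{\rm q}^{(n)}+1/\sqrt{2N}$ for all $d$ and $n$.
\item[iii)] For pure templates with fixed overlap $c=\Tr[\rho_1\rho_2]$ and a Haar random common orientation, $\kappa=2d(1-c)$. Here $\|\Delta\|_1=2\sqrt{1-c}$, and Theorem~\ref{thm:dim} bounds the gap by $100\sqrt{1-c}\;d/N$.
\end{itemize}

Prior information of a different kind concerns the unlabelled state $\bar\rho=(\rho_1+\rho_2)/2$. In classical learning theory, knowing it corresponds to learning under a fixed distribution of inputs. Let $b(\bar\rho,\tau)=\min_U\|\bar\rho^{1/2}-\tau^{1/2}U\|_2$ be the Bures distance, where $U$ ranges over the unitaries.

\begin{corollary}\label{cor}
Suppose that a measurement with finitely many outcomes, made on a training set of size $u\ge0$, returns a state $\tau$ with $\EE\,b(\bar\rho,\tau)\le\eta$, on average over the prior and the outcome. Then, for all $n$ and $N$,
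\begin{equation}
P_{\rm cl}^{(Nn+u)}\le P_{\rm q}^{(n)}+\frac1{\sqrt N}+2\eta .
\end{equation}
If $\bar\rho$ is the same for almost all pairs of templates, one can take $u=\eta=0$, and $\kappa(\mu)\le4$.
\end{corollary}

\begin{IEEEproof}
The machine first obtains $\tau$, and then applies the POVM of Theorem~\ref{thm:kappa} for this $\tau$ to the remaining copies. Since $-2\bar\rho\le\Delta\le2\bar\rho$, we can write $\Delta=\bar\rho^{1/2}\delta\bar\rho^{1/2}$ with $\|\delta\|\le2$. Let $U$ attain the Bures distance, and put $\delta'=U\delta U^\dagger$ and $\Delta'=\tau^{1/2}\delta'\tau^{1/2}$. H\"older's inequality gives $\|\Delta-\Delta'\|_1\le4b(\bar\rho,\tau)$, while
\begin{equation}\label{four}
\Tr[\tau^{-1}\Delta'^2]\le\Tr[\delta'\tau\delta']\le4 .
\end{equation}
Apply~(\ref{taubound}) to $\Delta'$, and use $\|\hat E-E_\pi\|\le1$ on $\Delta-\Delta'$. By~(\ref{perr}), the error probability increases by at most $N^{-1/2}+2b(\bar\rho,\tau)$. Averaging proves the first claim.

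If $\bar\rho$ is constant, take $\tau=\bar\rho$ and $\Delta'=\Delta$. The Cauchy--Schwarz inequality and~(\ref{four}) give $(\Tr\sqrt\Sigma)^2\le\Tr[\tau^{-1}\Sigma]\le4$.
\end{IEEEproof}

Thus, apart from a factor $O(1/\epsilon^2)$, the most that a quantum memory can save is the cost of learning the unlabelled state to Bures distance $O(\epsilon)$.

\section{Conclusions}\label{SEC:con}

We have determined, up to constants and in the worst case over priors, how many more training copies are needed when a machine for binary discrimination must keep only a classical record of its training set. To lose at most $\epsilon$ in error probability, the factor is of order $d/\epsilon$ in terms of the dimension ($d\ge3$), and of order $\kappa/\epsilon^2$ in terms of the parameter~(\ref{kappa}). The upper bounds need no symmetry of the prior and hold for training sets of any size. They can also be read in the opposite direction: any lower bound on the error of machines that measure first becomes a lower bound for fully quantum machines, including priors for which the exact methods of~\cite{Sprog,FMG} are not available.

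Two questions remain. The measurement of Lemma~\ref{lem:pgm} comes from a minimax argument, and we do not know when an efficient machine with quantum memory can be replaced by an efficient machine with classical memory. Also, Theorem~\ref{thm:dim} is proved for two outcomes, and the optimal rate for many classes is still to be found.

\appendices

\section{Derivation of Lemma~\ref{lem:pgm}}\label{APP:pgm}

Fix a probability measure $\nu$ on $\Theta$, and put $S=\int d\nu\,\omega_\theta$ and $S_a=\int d\nu\,x_a(\theta)\omega_\theta$. The pretty good measurement is $S^{-1/2}\omega_{\theta'}S^{-1/2}d\nu(\theta')$, completed arbitrarily on the kernel of $S$. If $\theta$ is drawn from $\nu$, the joint law of $(\theta,\theta')$ is symmetric, and both its marginals equal $\nu$. So the mean square error is
\begin{equation}\label{pgmmse}
2\sum_a\Big(\int d\nu\,x_a^2-\|S^{-1/4}S_aS^{-1/4}\|_2^2\Big).
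\end{equation}
Expand the inequality $\|S^{-1/4}S_aS^{-1/4}-S^{1/4}B_aS^{1/4}\|_2^2\ge0$, and use $\Tr[S^{1/2}B_aS^{1/2}B_a]\le\Tr[SB_a^2]$. This gives
\begin{equation}
\|S^{-1/4}S_aS^{-1/4}\|_2^2\ge2\Tr[S_aB_a]-\Tr[SB_a^2].
\end{equation}
Hence~(\ref{pgmmse}) is at most
\begin{equation}
2\int d\nu\sum_a\Tr[\omega_\theta(B_a-x_a(\theta))^2]\le2v .
\end{equation}
The POVMs with outcomes in $\Theta$ and the probability measures on $\Theta$ form convex, weak-$*$ compact sets. The mean square error is affine and continuous in each of the two arguments. By Sion's minimax theorem~\cite{Sion}, one POVM has error at most $2v$ for every $\nu$, and in particular for every point mass.

\section{Derivation of Lemma~\ref{lem:g}}\label{APP:g}

Write $\cL(B)=J(B)+KB+BK$, where $J(B)=m^{-1}\sum_aL_aBL_a$ and $K=-\Gamma/2$. For Hermitian $B$ we have $-\|B\|\Gamma\le J(B)\le\|B\|\Gamma$. Hence $J(B)=\Gamma^{1/2}J'(B)\Gamma^{1/2}$ for a Hermitian $J'(B)$ of norm at most $\|B\|$.

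We show by induction that, for $k\ge1$,
\begin{equation}\label{powers}
\cL^k(B)=K^kB+BK^k+\Gamma^{1/2}T_k\Gamma^{1/2}
\end{equation}
with $T_k$ Hermitian and $\|T_k\|\le\|B\|$. For $k=1$ take $T_1=J'(B)$. Applying $\cL$ to~(\ref{powers}) gives the same form with
\begin{align}
T_{k+1}={}&KT_k+T_kK+J'(\Gamma^{1/2}T_k\Gamma^{1/2})\nonumber\\
&+J'(K^kB+BK^k)\nonumber\\
&+(-\tfrac12)^{k+1}\big(\Gamma^{\frac12}B\,\Gamma^{k-\frac12}+\Gamma^{k-\frac12}B\,\Gamma^{\frac12}\big).
\end{align}
Since $\|\Gamma\|\le1/4$ and $\|K\|\le1/8$,
\begin{equation}
\|T_{k+1}\|\le\tfrac12\|T_k\|+3\cdot8^{-k}\|B\|\le\|B\| .
\end{equation}

Multiply~(\ref{powers}) by $g_k$ and sum. This gives~(\ref{structure}) with $D=\sum_{k\ge1}g_kK^k$ and $T=\sum_{k\ge1}g_kT_k$. From $|g_k|\le2^{-k}$ we get $\|T\|\le\|B\|$. The operator $D$ is a real function of $\Gamma$. On an eigenvalue $x\in[0,1/4]$ of $\Gamma$ its modulus is at most $\sum_{k\ge1}(x/4)^k\le x/3$. Hence $\|D\|\le1/12$ and $D^2\le\Gamma/36$.

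If $B$ is an effect, then $(\one+2D)B(\one+2D)\ge0$ implies
\begin{equation}
DB+BD\ge-\tfrac12B-2D^2\ge-\tfrac12B-\tfrac1{18}\Gamma .
\end{equation}
Since also $\Gamma^{1/2}T\,\Gamma^{1/2}\ge-\Gamma$, Eq.~(\ref{almostpos}) follows.

\section{Norm of the Gaussian matrix}\label{APP:G}

The matrix $G$ is a standard Gaussian vector in the real Hilbert space of Hermitian $d\times d$ matrices. For unit vectors $u,v\in\mathbb C^d$,
\begin{equation}
\EE(\bra uG\ket u-\bra vG\ket v)^2=2-2|\langle u|v\rangle|^2\le2|u-v|^2 .
\end{equation}
The right-hand side is the mean square increment of the process $\sqrt2\,w\cdot u$, where $w$ is a standard Gaussian vector of $\mathbb R^{2d}\cong\mathbb C^d$. The Sudakov--Fernique inequality~\cite{Ver} therefore gives $0\le\EE\lambda_{\max}(G)\le\sqrt2\,\EE|w|\le2\sqrt d$. The function $\lambda_{\max}$ is $1$-Lipschitz for $\|\cdot\|_2$, so its variance is at most $1$ by the Gaussian Poincar\'e inequality. As $G$ and $-G$ have the same law,
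\begin{equation}
\EE\|G\|^2\le2\,\EE\lambda_{\max}(G)^2\le8d+2\le9d .
\end{equation}

\section{Derivation of Eq.~(\ref{posterior})}\label{APP:post}

Let $\Psi$ be a Haar random rank-one projector in dimension $kr$. Let $\Pi_\ell$ be the projector on the symmetric subspace of $\ell$ copies, and $\mathsf S_j$ the swap of copies $j$ and $\ell+1$. Then
\begin{gather}
\int d\Psi\,\Psi^{\otimes\ell}=\frac{\Pi_\ell}{\Tr\Pi_\ell},\qquad\frac{\Tr\Pi_{\ell+1}}{\Tr\Pi_\ell}=\frac{kr+\ell}{\ell+1},\nonumber\\
\Pi_{\ell+1}=\frac1{\ell+1}\,\Pi_\ell\Big(\one+\sum_{j=1}^\ell\mathsf S_j\Big)\Pi_\ell .
\end{gather}
A measurement on $\sigma^{\otimes\ell}$ is also a measurement on $\Psi^{\otimes\ell}$. Let $\Lambda$ be the effect associated with a set of outcomes of positive probability. The identities above give
\begin{equation}
\frac{\int d\Psi\,\Tr[\Lambda\Psi^{\otimes\ell}]\,\Psi}{\int d\Psi\,\Tr[\Lambda\Psi^{\otimes\ell}]}=\frac{\one+\ell\,\chi'}{kr+\ell},
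\end{equation}
where $\chi'$ is the one-copy marginal of the state $\Pi_\ell\Lambda\Pi_\ell/\Tr[\Lambda\Pi_\ell]$. Tracing out $\mathbb C^r$ gives~(\ref{posterior}). Operators of that form make up a closed convex set, so the statement also holds for almost every outcome of a continuous measurement. The mean purity of $\sigma$ is the expectation, in the state $\Pi_2/\Tr\Pi_2$, of the swap of the two factors $\mathbb C^k$. It equals $(k+r)/(kr+1)$.

\end{document}
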